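# Unstable Nash equilibria in large many-to-one matching markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pure Nash equilibria of the game that a stable rule induces among firms when workers report truthfully. There are $n$ firms with responsive preferences and a fixed quota $q\ge2$, and a proportional number of workers, each listing $k\ge2$ firms. Lists and rankings are independent and uniformly random, and the asymptotic results hold with probability tending to one. If the limiting average rank of employed workers in stable matchings exceeds $1+1/q$, every stable rule has an equilibrium in which a constant fraction of the firms belong to blocking pairs. Below this value, the worker-optimal rule with responsive reports has no equilibrium with between $\log n$ and $\delta n$ blocking pairs, for some $\delta>0$. For $k\ge3$ and large quotas we obtain a dichotomy. If the ratio of workers to positions is fixed below one, every equilibrium of that game has fewer than $\log n$ blocking firms. If it is fixed above one, every stable rule has an equilibrium in which almost all firms block. Finally, in every market with substitutable preferences, adding direct offers to the worker-optimal rule keeps truth-telling dominant for workers and, when they are truthful, implements the stable correspondence.

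## 1 Introduction

This paper concerns a centralized market in which each *firm* hires several *workers*. A board collects reports and applies a *stable rule*, which selects a matching that is stable for those reports. The usual choice is the worker-optimal rule, because it makes truth-telling dominant for workers. Firms can still misreport, so the rule induces a game among them. We ask whether the Nash equilibrium outcomes of this game are stable for the true preferences.

When each firm has one position, they are (Roth, 1984). With several positions, there are examples in which they are not (Roth and Sotomayor, 1990; Sotomayor, 2012). Juarez, Manasero and Oviedo (2023) ask which rules implement stable matchings. They show that, under substitutability and the law of aggregate demand, the firm-optimal rule does so when only workers are strategic. They close by recalling that the corresponding statement for strategic firms fails.

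One might expect this failure to be confined to small markets. A firm declines to hire a worker with whom it blocks only if hiring her would cost it another worker. This requires a chain of reassignments that returns to the firm. Kojima and Pathak (2009) show that rejection chains rarely return in large random markets with short lists, provided the other firms are truthful. They conclude that the fraction of firms able to manipulate vanishes.

We show that the failure persists in the uniform case of their model, under every stable rule. The reason is that equilibrium reports can form one long chain that deters a constant fraction of all firms at once. Consider $n$ firms with responsive preferences and quota $q\ge 2$, worker lists of fixed length $k\ge 2$, and uniformly random lists and rankings. Our first two results hold with probability tending to one as $n$ grows.

First, there is a threshold in the average rank $\bar r$ that employed workers obtain in stable matchings (Theorem 1). If $\bar r>1+1/q$, then for some $\delta>0$ every number of blocking pairs up to $\delta n$ arises in an exact pure equilibrium of every stable rule. This covers all markets with $k\ge3$ and at least as many workers as positions. If $\bar r<1+1/q$, no equilibrium of the worker-optimal rule with responsive reports has between $\log n$ and $\delta n$ blocking pairs.

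Second, fix $k\ge3$ and the ratio $\beta$ of workers to positions, and take $q$ large (Theorem 2). If $\beta<1$, all equilibria of the worker-optimal rule with responsive reports have fewer than $\log n$ blocking firms. If $\beta>1$, every stable rule has an equilibrium in which almost all firms block, as does a fraction of the workers that does not depend on $q$. In each blocking pair, the firm prefers the worker to at least half of its employees.

Third, a small change in the mechanism removes the problem in every market with substitutable preferences (Theorem 3). It suffices to let firms attach direct offers to their reports.

The closest earlier work on this game is Jaramillo, Kayı and Klijn (2013). They show that every stable matching is an equilibrium outcome, and that equilibrium outcomes can violate the rural hospital theorem and the welfare bounds of the stable set. Bailey and Tovey (2021) show that unstable equilibria survive a minimal dishonesty refinement. These negative results rest on particular markets. The large-market literature shows that truthful or nearly truthful play is approximately an equilibrium (Immorlica and Mahdian, 2005; Kojima and Pathak, 2009; Lee, 2017; Ashlagi, Kanoria and Leshno, 2017). Our question concerns the other equilibria. Azevedo (2014) studies distortions created by firms that are large relative to the market, whereas here every firm is negligible.

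Section 2 presents the model. Section 3 contains the results and their proofs. Section 4 concludes.

## 2 Model and preliminaries

There are finite sets $F$ of firms and $W$ of workers. Each worker $w$ has a strict preference $P_w$ over $F\cup\{\emptyset\}$, with weak version $R_w$. Her **list** consists of the firms she prefers to $\emptyset$, in order.

Each firm $f$ has a strict preference over subsets of $W$, and $C_f(S)$ denotes its best subset of $S$. Except in Section 3.4, this preference is **responsive** to a strict ranking of $W$ and a quota $q$. That is, sets of more than $q$ workers are worse than $\emptyset$, and among the other sets it is an improvement to add a worker or to replace a worker by a higher-ranked one.

A **matching** $\mu$ assigns to each worker a firm or $\emptyset$, and $\mu(f)$ is the set of workers assigned to $f$. Firm $f$ is **full** if $|\mu(f)|=q$. Worker $w$ **desires** $f$ if $fP_w\mu(w)$. The matching is **individually rational** if $\mu(w)R_w\emptyset$ and $C_f(\mu(f))=\mu(f)$ for all $w$ and $f$. A pair $(f,w)$ **blocks** $\mu$ if $w$ desires $f$ and $w\in C_f(\mu(f)\cup\{w\})$. A matching is **stable** if it is individually rational and no pair blocks it. These terms refer to the true preferences unless reports are mentioned.

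A firm reports a choice function $C'_f$. It must be **substitutable**, meaning $C'_f(S)\cap S'\subseteq C'_f(S')$ for $S'\subseteq S$, and **consistent**, meaning $C'_f(S')=C'_f(S)$ whenever $C'_f(S)\subseteq S'\subseteq S$. It satisfies the **law of aggregate demand (LAD)** if $|C'_f(S')|\le|C'_f(S)|$ for $S'\subseteq S$. A **responsive report** consists of an ordered list of some workers and a quota, and it chooses the best listed workers up to that quota. Responsive reports have all three properties.

We use three known facts.

- **(F1)** The worker-proposing deferred acceptance (DA) algorithm computes the worker-optimal stable matching. If a firm switches to a report that always chooses a subset of what it chose before, every application made before is still made. (See Roth and Sotomayor, 1990, and Crawford, 1991. The second statement follows by induction on the rounds.)
- **(F2)** With responsive reports, all stable matchings employ the same workers and give each firm the same number of them (Roth and Sotomayor, 1990).
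- **(F3)** If reports satisfy LAD, truth-telling is dominant for workers under the worker-optimal rule (Hatfield and Milgrom, 2005; Aygün and Sönmez, 2013).

A **stable rule** selects a matching that is stable for the reports. In the induced game, information is complete, workers are truthful, and the firms are the players. An **equilibrium** is a pure profile of reports at which no firm can obtain a set that it strictly prefers. This is the usual notion. It differs from that of Juarez, Manasero and Oviedo (2023), who compare sets by Blair's partial order.

The **DA game** is the game induced by the worker-optimal rule when only responsive reports are allowed. Our upper bounds concern this game. Our lower bounds concern all stable rules, in the following sense.

**Definition 1.** A matching $\mu$ is **sustainable** if there is a profile of responsive reports, all with the true quota, such that:

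(i) $\mu$ is the unique stable matching for these reports;

(ii) if one firm $f$ switches to any other report and $\nu$ is stable for the new profile, then $f$ does not prefer $\nu(f)$ to $\mu(f)$.

A sustainable matching is an equilibrium outcome of every stable rule, whether firms may submit all substitutable reports or only responsive ones. Workers cannot gain at the sustaining profile either. If $w$ obtains $f$ by misreporting, the outcome remains stable when she lists only $f$, so (F2) and (F3) give $\mu(w)R_wf$.

**Definition 2.** Fix integers $q,k\ge2$ and a number $\lambda>0$. The **random market** has $n$ firms and $m=\lfloor\lambda n\rfloor$ workers. Each worker's list is a uniformly random sequence of $k$ distinct firms. Each firm gives each worker a score that is uniform on $[0,1]$, and ranks workers by decreasing score. All draws are independent.

Our statements hold for all responsive preferences compatible with the realized rankings. An event holds **with high probability** if its probability tends to one as $n\to\infty$. It holds **with overwhelming probability** if it fails with probability at most $e^{-cn}$ for some $c>0$ and all large $n$. We use the Chernoff, Azuma and bounded differences inequalities, and Hoeffding's (1963) inequality for sampling without replacement.

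## 3 Nash implementation with strategic firms

### 3.1 Equilibrium outcomes in a fixed market

The **desire graph** of a matching $\mu$ has the firms as vertices. It has an arc $f\to\mu(w)$ for each employed worker $w$ who desires $f$. The arc is called blocking if $(f,w)$ blocks $\mu$.

We begin with a necessary condition. Its proof uses vacancy chains (Blum, Roth and Rothblum, 1997) and improvement cycles (Erdil and Ergin, 2008).

**Lemma 1.** *Let $\mu$ be an equilibrium outcome of the DA game. Then $\mu$ is individually rational. Moreover, its desire graph contains an acyclic set of non-blocking arcs, at most one leaving each firm, with the following property: whenever $(f,w)$ blocks $\mu$, worker $w$ is employed and these arcs lead from $\mu(w)$ to $f$.*

*Proof.* Individual rationality holds because workers are truthful and a firm can list nobody.

For each firm $g$, let $e(g)$ be the first worker on its reported list who desires $g$, if there is one. In that case $g$ fills its reported quota with workers listed above $e(g)$. Select the arc $g\to\mu(e(g))$ whenever $e(g)$ exists and is employed.

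Suppose the selected arcs contain a cycle, and move $e(g)$ to $g$ for each $g$ on it. Each of these firms loses one worker and gains one. A listed worker who now desires a firm $g$ also desired it before, so she is listed below all its employees. The new matching is therefore stable for the reports, which contradicts worker-optimality.

Let $(f,w)$ block $\mu$. Let $g_0=\mu(w),g_1,\dots,g_s$ be the maximal path of selected arcs from $\mu(w)$, taken to be empty if $w$ is unemployed. Suppose $f$ is not on it. Move $w$ to $f$, and move $e(g_i)$ to $g_i$ whenever $e(g_i)$ exists. The moved workers are distinct and all gain. As above, the result is stable when $f$ lists exactly $\mu(f)\cup\{w\}$, with quota $|\mu(f)|+1$, and the other reports are unchanged.

By (F2), $f$ obtains all these workers in DA with this report. By (F1), it can then obtain $C_f(\mu(f)\cup\{w\})$ by listing only that set. This deviation is profitable, a contradiction. Hence $f$ is on the path.

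Finally, if $(g,e(g))$ blocked $\mu$, the selected arcs would lead from $\mu(e(g))$ to $g$ and close a cycle. So no selected arc is blocking. ∎

We next give a sufficient condition. A **trail** at $\mu$ is a sequence $g_0,h_1,g_1,\dots,h_L,g_L$ in which the $h_i$ are distinct workers, $\mu(h_i)=g_i$, and $h_i$ desires $g_{i-1}$. Firms may repeat. An index $j\ge1$ is a **cut** if $\{g_0,\dots,g_{j-1}\}$ and $\{g_j,\dots,g_L\}$ are disjoint.

**Lemma 2.** *Let $\mu$ be individually rational, with a trail in which $g_0,\dots,g_{L-1}$ are full and $L$ is a cut. Suppose that each firm $f$ in a blocking pair equals $g_j$ for some cut $j$, that $f$ ranks $h_j$ above every worker with whom it blocks, and that one of the following holds:*

*(a) $f$ blocks with only one worker, and she is employed by one of $g_0,\dots,g_{j-1}$;*

*(b) every worker with whom $f$ blocks is some $h_i$, with $i<j$, who prefers $g_{i-1}$ to $f$.*

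*Then $\mu$ is sustainable.*

*Proof.* Call $h_i$ a *reserve* of $g_{i-1}$. Each firm $g$ reports quota $q$ and lists first $\mu(g)$, then its reserves in decreasing order of index.

Let $\nu$ be stable for these reports, or for the reports after one firm deviates. Say that $g$ *loses* the workers in $\mu(g)\setminus\nu(g)$. Say that $h_i$ is *recalled* if $\nu(h_i)R_{h_i}g_{i-1}$. If $h_i$ is recalled, then $g_i$ loses her. For a firm $g$ that does not deviate, stability gives two facts.

1. Every worker in $\mu(g)$ weakly prefers $\nu$ to $\mu$, since she is among the first $q$ on its list.
2. If $g$ loses $v$ workers, its first $v$ reserves are recalled (all of them, if it has fewer). Indeed, it employs at most $(q-v)+(v-1)$ workers listed above any one of these reserves.

These imply a third.

3. If $j$ is a cut, none of $g_0,\dots,g_{j-1}$ deviates, and one of them loses a worker, then $g_j$ loses $h_j$.

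To see this, take the largest $i\le j$ such that $g_{i-1}$ loses a worker. Then $h_i$ is the first reserve of $g_{i-1}$, so $g_i$ loses $h_i$. Maximality forces $i=j$.

**Uniqueness.** Suppose no firm deviates. By fact 1, all workers employed at $\mu$ are employed at $\nu$. Every firm is full at $\mu$ or has no reserves, so $|\nu(g)|\le|\mu(g)|$ for all $g$. Equality therefore holds for all $g$. Firms without reserves, including $g_L$, thus keep their workers. By fact 3 with $j=L$, no other firm loses a worker either. Hence $\nu=\mu$.

**Deviations.** Suppose $f$ deviates, and let $T=\nu(f)$. We may assume $|T|\le q$. By fact 1 and the workers' individual rationality, every worker in $T\setminus\mu(f)$ desires $f$ at $\mu$. Let $D$ consist of $\mu(f)$ and the workers who desire $f$ at $\mu$ but do not block with it. The best subset of $D$ is $\mu(f)$. So we may assume that $T$ contains a worker $w$ who blocks with $f$. Then $f=g_j$, and fact 3 gives $h_j\notin T$.

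We claim that $w$ is the only such worker in $T$. This is immediate under (a). Under (b), let $E$ be the set of workers among $h_1,\dots,h_{j-1}$ who have left their $\mu$-firms. Each of $g_0,\dots,g_{j-1}$ has at least as many reserves as it has $\mu$-employees among $h_1,\dots,h_{j-1}$. The reserves of these firms are exactly $h_1,\dots,h_j$. By fact 2, at least $|E|$ of them are recalled, so at least $|E|-1$ members of $E$ are recalled. A worker in $T$ who blocks with $f$ belongs to $E$ and, by (b), is not recalled. This proves the claim.

Now $(T\setminus\{w\})\cup\{h_j\}$ is a subset of $D$ that $f$ prefers to $T$. The deviation is not profitable. ∎

With no reserves, the same proof shows that every stable matching is sustainable, in line with Jaramillo, Kayı and Klijn (2013). Implementation therefore turns on whether unstable outcomes also arise.

### 3.2 The average rank threshold

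Let $Z_x$ be a Poisson variable with mean $x$, and let $\phi(x)=\mathbb E\min(Z_x,q)$. Define $(x,p)$ by

$$px=\phi(x),\qquad x=\lambda\sum_{j=0}^{k-1}(1-p)^j.\tag{1}$$

Here $x$ is the number of applications per firm and $p$ is the fraction accepted. Poisson equations of this kind appear in Arnosti (2022). The function $\phi$ is strictly increasing and concave, with $\phi(0)=0$, so $\phi(x)/x$ decreases in $x$. The system reduces to $\phi(x)=\lambda[1-(1-\phi(x)/x)^k]$, whose two sides move in opposite directions. It has a unique solution, and $0<p<1$. Put

$$\bar r=\frac{\sum_{j=1}^k j(1-p)^{j-1}}{\sum_{j=1}^k(1-p)^{j-1}}.$$

Lemma 3 below implies that, at every stable matching, the average position of employed workers' firms on their lists converges in probability to $\bar r$.

We describe matchings through a version of the configuration model of Bollobás (1980). A **type** specifies the following.

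- Each worker $w$ has $r_w\in\{1,\dots,k\}$ ordered *applications* and is employed or unemployed. Unemployed workers have $r_w=k$. The last application of an employed worker is *accepted*, and all other applications are *rejected*.
- Each firm $f$ has $d_f\ge0$ *slots*, numbered from $1$. Slots numbered at most $q$ are *upper*, and the others are *lower*.

We require as many upper slots as accepted applications, and as many lower slots as rejected ones. A **record** $\rho$ is a type together with a bijection from applications to slots that sends accepted applications to upper slots.

The record **occurs** if each worker's list begins with the firms that own her slots, in the order of her applications, and each firm ranks the workers in its slots in slot order. With $t=\sum_wr_w$, the probability of this event is at most the **weight**

$$\omega(\rho)=(n-k)^{-t}\prod_f\frac1{d_f!}.$$

Every stable matching gives a record that occurs: each worker applies to the firms she desires and to her own firm. Records of the same type have the same weight.

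Let $n_d$ be the number of firms with $d_f=d$. A type is **$\eta$-typical** if, for each $j$, the fraction of workers who are employed with $r_w=j$ is within $\eta$ of $p(1-p)^{j-1}$, and

$$\sum_d(d+1)\,\bigl|n_d/n-\Pr(Z_x=d)\bigr|\le\eta.$$

**Lemma 3.** *The total weight of all records is $O(n^3)$. For each $\eta>0$ there is $c>0$ such that, for large $n$, the records whose type is not $\eta$-typical have total weight at most $e^{-cn}$.*

*Proof.* Fix the number $t$ of applications and the number $A$ of accepted ones. There are $O(n^2)$ choices. Put $\hat x=t/n$ and $\hat p=A/t$. A type has $A!(t-A)!$ records, whose total weight is

$$(1-k/n)^{-t}\binom tA^{-1}\frac{t!}{n^t\prod_fd_f!}\;\le\;O(n)\cdot\hat p^{A}(1-\hat p)^{t-A}\cdot\frac{t!}{n^t\prod_fd_f!}.\tag{2}$$

We used $t\le km$ and the fact that the mode of a binomial distribution with $t$ trials has probability at least $1/(t+1)$.

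The second factor on the right is the probability of the workers' part of the type when each worker applies until accepted, at most $k$ times, with independent acceptance probability $\hat p$. The third factor is the probability of the firms' part when $t$ balls are thrown uniformly into $n$ bins. Summing (2) proves the first statement.

Fix $\eta'>0$. With overwhelming probability, uniformly in $(t,A)$, these two experiments satisfy the conditions for $\eta'$-typicality with $(\hat x,\hat p)$ in place of $(x,p)$. For workers this is Chernoff's inequality. For firms, apply bounded differences and the Poisson approximation to $n_d$ for each $d$ up to a large constant. The remaining terms are then small, because

$$\sum_d(d+1)n_d/n=1+\hat x=\sum_d(d+1)\Pr(Z_{\hat x}=d).$$

If a type satisfies these conditions, counting its upper slots and its applications shows that $(\hat x,\hat p)$ solves (1) up to an error $O(\eta')+o(1)$. By compactness and uniqueness of the solution, $(\hat x,\hat p)$ is close to $(x,p)$ when $\eta'$ is small. The type is then $\eta$-typical, and (2) gives the second statement. ∎

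We use two consequences of typicality. For small $\eta$, the numbers of lower slots, of unemployed workers, and of firms with $d_f=0$ are each at least a fixed positive multiple of $n$. Also, the fraction of lower slots owned by any $\theta n$ firms tends to zero as $\eta,\theta\to0$.

**Theorem 1.** *Fix $q,k\ge2$ and $\lambda>0$. There is $\delta>0$ such that the following holds with high probability in the random market.*

*(i) If $\bar r>1+1/q$, then for every integer $0\le b\le\delta n$ there is a sustainable matching with exactly $b$ blocking pairs. These pairs are disjoint, and the matching employs $b$ workers who are unemployed at every stable matching.*

*(ii) If $\bar r<1+1/q$, then no equilibrium outcome of the DA game has between $\log n$ and $\delta n$ blocking pairs.*

*Proof.* **(i)** We find a long path in the desire graph of the worker-optimal stable matching $\mu_W$, and then move workers from late firms on the path to early ones.

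A *path* in a record is a sequence $g_0,h_1,g_1,\dots,h_L,g_L$ with distinct firms, where $h_i$ occupies a lower slot of $g_{i-1}$ and an upper slot of $g_i$. The record is **$\ell$-rich** if it has a path with $2\ell$ marked firms such that each marked firm $f$ satisfies the following.

- We have $d_f=q+2$. If $f=g_i$ with $i\ge1$, then $h_i$ occupies slot $1$.
- Slot $q$ holds a worker $z(f)$ with $r_{z(f)}=1$.
- Slot $q+1$ holds an unemployed worker $u(f)$, who is different for different marked firms.

**Step 1: for some $c_1>0$, the record of $\mu_W$ is $\lfloor c_1n\rfloor$-rich with high probability.** By Lemma 3, it suffices to show that a uniformly random record of a given $\eta$-typical type has this property with overwhelming probability, uniformly over such types.

We reveal the record by depth-first search, an idea that goes back to Ajtai, Komlós and Szemerédi (1981). Let $N=\lfloor\theta n\rfloor$, with $\theta$ small. Start with a stack of $N$ applications of unemployed workers. At each step $s=1,\dots,N$, remove the top application and reveal its slot. If the slot's firm has been visited, the step ends. Otherwise visit the firm, reveal the workers in its $q$ upper slots, and put all their rejected applications on the stack.

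Let $X_s$ be the change in the height of the stack. Put $G_s=1$ if the step reaches slot $q+2$ of a new firm with $d_f=q+2$, the worker in slot $1$ has $r_w=2$, and the workers in slots $2,\dots,q$ have $r_w=1$. Otherwise put $G_s=0$.

As $\eta,\theta\to0$ and $n\to\infty$, the law of $(X_s,G_s)$ given the past converges, uniformly, to a fixed law on a finite set. Under that law the firm is new, its $q$ employees have independent values $r_w$ with mean $\bar r$, and $G=1$ has positive probability. In particular, $\mathbb EX=q(\bar r-1)-1>0$.

Fix a small $\zeta>0$. For small $\eta$ and $\theta$, each value has conditional probability at least $1-\zeta$ times its limiting probability. We can therefore construct i.i.d. pairs $(X'_s,G'_s)$, each equal to $(X_s,G_s)$ or to $(-1,0)$, whose law is the limiting law mixed with mass $\zeta$ at $(-1,0)$. Choose $\zeta$ so that $a_0=\mathbb EX'_s>0$. Put $b_0=\Pr(G'_s=1)>0$ and $\kappa=a_0b_0/(4qk)$. These constants do not depend on $\theta$.

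Let $Y_s=X'_{s+1}+\dots+X'_N$. Call step $s$ *lasting* if $Y_s\ge Y_{s'}$ for all $s<s'\le N$. As $s$ decreases, the running maximum of $Y_s$ rises only at lasting steps, and by at most $qk$ each time. So there are at least $Y_1/(qk)$ lasting steps. With overwhelming probability this is at least $a_0N/(2qk)$.

Whether $s$ is lasting depends only on later steps. Hence the terms $\mathbf 1\{s\text{ lasting}\}(G'_s-b_0)$, read backwards, are bounded martingale differences. By Azuma's inequality, with overwhelming probability at least $\kappa N$ steps are lasting and have $G'_s=1$. Call these steps *good*.

A good step puts exactly one application on the stack. Since $X\ge X'$, the stack is at least as high after every later step. Thus every later step descends from it, where the parent of a step is the step that put its application on the stack. Following parents from the last good step gives a path through the firms of all good steps. These firms satisfy the first two conditions for marked firms.

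It remains to examine slot $q+1$. Each step reaches slot $q+1$ of a previously visited firm with conditional probability $O(\theta)$, which is below $\kappa/4$ for small $\theta$. So, with overwhelming probability, this slot is still unrevealed for the firms of at least $\kappa N/2$ good steps. Reveal these slots in turn. For small $\theta$, each holds an unemployed worker not chosen before with conditional probability bounded away from zero. Linearly many succeed with overwhelming probability, which proves Step 1.

**Step 2: pairing marked firms.** Condition on the record $\rho$ of $\mu_W$, and suppose it is $\ell$-rich with $\ell=\lfloor c_1n\rfloor$. Fix a path and marked firms as a function of $\rho$. The run of DA uses only the list entries and comparisons specified by $\rho$, so the conditioning event is exactly that $\rho$ occurs. The second choices of the workers $z(f)$ are therefore independent and uniform among the other firms. Each firm's ranking is uniform subject to the order of its applicants.

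Go through the first $\ell$ marked firms $g$ on the path. Keep $g$ if the second choice of $z(g)$ is a firm without applicants that has not been chosen before. The success probability is bounded away from zero until half of the firms without applicants have been chosen. So, with high probability, linearly many firms are kept.

Next go through the last $\ell$ marked firms $f$, revealing the second choice $g$ of $z(f)$. If $g$ is a kept firm not yet reached in this way, reveal whether it ranks $z(f)$ above $z(g)$. This has probability $q/(q+3)$. If it does, form the pair $(f,g)$. The success probability is bounded away from zero until half of the kept firms have been reached. For some $\delta>0$, we thus obtain at least $\delta n$ disjoint pairs with high probability.

**Step 3: the matching.** Take any $b$ of these pairs. For each pair $(f,g)$, change $\mu_W$ by moving $u(f)$ to $f$, moving $z(f)$ to $g$, and moving $z(g)$ to her second choice. The result $\mu$ is individually rational, and the firms on the path remain full.

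The only new desires are that of $z(f)$ for $f$ and that of $z(g)$ for $g$. Firm $g$ ranks all its employees above everyone who desires it. Firm $f$ employs its best $q+1$ applicants except $z(f)$. Hence the blocking pairs are exactly the $b$ pairs $(f,z(f))$.

No $h_i$ has moved, so the path is a trail at $\mu$ in which every index is a cut. Each $z(f)$ is employed earlier on the trail than $f$. Since $q\ge2$, firm $f$ ranks her below its trail worker, who occupies slot $1$. Lemma 2(a) shows that $\mu$ is sustainable. By (F2), the workers $u(f)$ are unemployed at every stable matching.

**(ii)** Let $\log n\le b\le\delta n$, and let $\mu$ be an equilibrium outcome of the DA game with $b$ blocking pairs. By Lemma 1, all blocking workers are employed. Let each worker apply to her own firm and to the firms she desires but does not block with. Order each firm's applicants by score. This defines a record $\rho$.

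For a record, let $a(f)$ be the number of firms from which a path leads to $f$, including $f$ itself. Let $\bar a=\frac1n\sum_fa(f)$. Describe a blocking pair by the triple $(w,j,f)$, where $f$ is in position $j$ on the list of $w$. By Lemma 1, a path of $\rho$ leads from $\mu(w)$ to $f$. So $\rho$ admits at most $qkn\bar a$ triples.

A record and $b$ triples specify $t+b$ list entries, as well as the order of each firm's applicants. The probability that some such $\mu$ exists is therefore at most

$$\sum_\rho\omega(\rho)\,\frac{(qkn\bar a)^b}{b!\,(n-k)^b}\;\le\;\sum_\rho\omega(\rho)\,\frac{(2qk\bar a)^b}{b!}.\tag{3}$$

**Claim.** *Let $\varepsilon=e^{-6}/(2qk)$. If $\eta$ and $\delta$ are small and $n$ is large, a uniformly random record of any $\eta$-typical type satisfies $\mathbb E\,\bar a^{\,b}\le3(\varepsilon b)^b$.*

To prove the claim, draw firms $f_1,\dots,f_b$ independently and uniformly, so that $\mathbb E\,\bar a^{\,b}=\mathbb E\prod_ia(f_i)$. At stage $i$, draw $f_i$ and visit it if it is new. Visiting a firm reveals the workers in its upper slots and then the slots of their rejected applications. Every new firm met in this way is also visited before the stage ends.

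A *draw* is the choice of some $f_i$ or the revelation of a lower slot. It is a *repeat* if its firm has been met before. Let $S$ be the total number of visited firms, so $a(f_i)\le S$ for all $i$. For a large constant $M$, we bound the contribution of three cases to the expectation.

**Case 1: $S>Mb$.** There is $\sigma>0$ such that, for small $\eta$, employed workers have on average at most $(1-2\sigma)/q$ rejected applications. Upper slots are filled by taking employed workers in a uniformly random order. If $S=s$, the first $qs$ workers in this order (or all of them, if there are fewer) have at least $s-b$ rejected applications. For $s\ge b/\sigma$, Hoeffding's inequality bounds this probability by $e^{-c's}$, where $c'=2\sigma^2/(qk^2)$. For $M$ large, depending only on $\sigma,q,k$, the contribution is at most

$$\sum_{s>Mb}s^be^{-c's}\le\bigl(Mb\,e^{-c'M/2}\bigr)^b\sum_{s>Mb}e^{-c's/2}\le(\varepsilon b)^b.$$

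**Case 2: $S\le Mb$, with at least $b/2$ repeats.** There are at most $M'b$ draws, where $M'=1+qkM$. During the first $M'b$ draws, at most $M'\delta n$ firms are met. So each of these draws is a repeat with conditional probability at most some $\xi$, where $\xi\to0$ as $\eta,\delta\to0$. For small $\eta$ and $\delta$, the contribution is at most

$$(Mb)^b\,2^{M'b}\,\xi^{b/2}\le(\varepsilon b)^b.$$

**Case 3: $S\le Mb$, with fewer than $b/2$ repeats.** At a stage without repeats, $a(f_i)$ is the number of newly visited firms. These numbers sum to at most $Mb$, so their product is at most $e^{Mb}$. Fewer than $b/2$ stages remain. Hence

$$\prod_ia(f_i)\le\bigl(e^M\sqrt{Mb}\bigr)^b\le(\varepsilon b)^b$$

for large $n$, because $b\ge\log n$. This proves the claim.

By the claim, Lemma 3 and $b!\ge(b/e)^b$, typical types contribute $O(n^3)e^{-5b}$ to (3). For the other types, use $\bar a\le n$. They contribute at most $e^{-cn}(2eqk/\delta)^{\delta n}$, which is at most $e^{-cn/2}$ after decreasing $\delta$. The sum over $\log n\le b\le\delta n$ is $O(n^{-2})$. ∎

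The condition in (i) already holds in balanced markets with very short lists.

**Corollary 1.** *If $q\ge2$, $k\ge3$ and $\lambda\ge q$, then $\bar r>1+1/q$. Hence, with high probability, every stable rule has an equilibrium in which a constant fraction of the firms belong to blocking pairs.*

*Proof.* The solution $x$ of (1) increases with $\lambda$ and $k$. So does $y=1-p$, and hence so does $\bar r$. It suffices to take $\lambda=q$ and $k=3$. Then

$$x=q(1+y+y^2),\qquad \mathbb E(q-Z_x)^+=qy^3,\qquad \bar r-1=\frac{y+2y^2}{1+y+y^2}.$$

Suppose $\bar r-1\le1/q$. If $q=2$, then $y<0.44$ and $x<3.27$. This gives $\mathbb E(2-Z_x)^+=(2+x)e^{-x}>0.19>2y^3$, a contradiction.

If $q\ge3$, then $y\le1/q$ and $y+y^2\le1/(q-1)$, so $x\le q+3/2$. Thus

$$\mathbb E(q-Z_x)^+\ge\Pr(Z_{q+3/2}=q-1)>q^{-2}\ge qy^3,$$

again a contradiction. The strict inequality holds at $q=3$, where the probability exceeds $0.112$. It persists because passing from $q$ to $q+1$ multiplies the probability by at least $e^{-1/(q+5/2)}>q^2/(q+1)^2$. ∎

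### 3.3 Large quotas

For large quotas we can bound all equilibria on one side of a threshold and obtain much more instability on the other. Write $\lambda=\beta q$, so that $\beta$ is the number of workers per position.

**Theorem 2.** *Fix $\beta$ and $k$, and consider the random market with $\lambda=\beta q$.*

*(i) Let $\beta<1$ and $k\ge2$. For every sufficiently large fixed $q$, with high probability every equilibrium outcome of the DA game has fewer than $\log n$ firms in blocking pairs.*

*(ii) Let $\beta>1$, $k\ge3$ and $0<\varepsilon<1$. There is $\kappa>0$ such that, for every sufficiently large fixed $q$, with high probability there is a sustainable matching in which at least $(1-\varepsilon)n$ firms and $\kappa m$ workers belong to blocking pairs. In each blocking pair, the firm is full and ranks the worker above at least half of its employees.*

*Proof.* **(i)** Fix $\beta'\in(\beta,1)$. Given an equilibrium outcome, let $\Gamma$ consist of the blocking firms and all firms from which they can be reached in the desire graph. Suppose $s=|\Gamma|\ge\log n$. Let $J_w$ be the number of firms of $\Gamma$ on the list of $w$, and let $I_w$ indicate that her first choice is in $\Gamma$. We first show that, outside an event of vanishing probability,

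$$\sum_w(J_w-1)^+\ge s\qquad\text{and}\qquad\sum_wI_w\ge\beta'qs.\tag{4}$$

Every firm in $\Gamma$ has an arc to a firm in $\Gamma$. For blocking firms this follows from Lemma 1. Worker $w$ accounts for at most $(J_w-1)^+$ such arcs, which gives the first inequality.

A firm in $\Gamma$ that is not full is desired by someone, so it blocks. No non-blocking arc leaves it. The paths that Lemma 1 provides for different such firms are therefore vertex-disjoint. With the blocking arcs, they form disjoint cycles in $\Gamma$.

A cycle of length $j$ requires $j$ distinct firms and $j$ distinct workers, each listing two consecutive firms. The expected number of such patterns is at most $n^jm^j(k/n)^{2j}=O(1)$. Fix $L>2/(1-\beta')$. With high probability there are at most $\sqrt{\log n}$ patterns of length at most $L$. Then at most $s/L+\sqrt{\log n}\le(1-\beta')s$ firms in $\Gamma$ are not full. Every worker employed in $\Gamma$ has her first choice in $\Gamma$, so the second inequality follows.

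Now fix any set $\Gamma$ of size $s$. Put $y=s/n$, $\tau=\log(\beta'/\beta)$ and $\xi=\max\{1,1/(qy)\}$. Since $\Pr(J_w=j)\le\binom kjy^j$,

$$\mathbb E\bigl[e^{\tau I_w}\xi^{(J_w-1)^+}\bigr]\le1+(e^\tau-1)y+e^\tau2^ky/q.$$

By independence and Markov's inequality, (4) has probability at most $\xi^{-s}\exp(-cqs+2^ks)$, where $c=\beta'\log(\beta'/\beta)-\beta'+\beta>0$. There are at most $(e/y)^s$ sets of size $s$, and $y\xi\ge1/q$. So some set of size $s$ satisfies (4) with probability at most

$$\bigl(q\,e^{1+2^k-cq}\bigr)^s,$$

which is at most $e^{-s}$ for large $q$. Summing over $s\ge\log n$ proves (i).

**(ii)** We build a trail that passes many times through a small set of firms and then once through almost all the others. Put

$$\gamma=\frac{\beta-1}{2\beta},\quad\alpha=\frac1{8\beta k},\quad\eta=\frac{\varepsilon^2}{200},\quad\kappa_0=\frac{\gamma\alpha^2\eta^3}4,\quad\ell=\lceil\eta n\rceil,\quad v=\lfloor\varepsilon n/4\rfloor.$$

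A score is *low* if it is below $\gamma$, *high* if it lies in $(1-2\alpha,1-\alpha]$, and *top* if it exceeds $1-\alpha$.

**Step 1: properties of the market.** A firm is *regular* if at least $q$ workers list it first and have a score there that is not low, and at most $q/2$ workers list it and have a high or top score there. These counts are binomial, with limiting means $q(\beta+1)/2$ and $q/4$. For large $q$, a firm is therefore irregular with probability below $\eta/2$. Redrawing one worker's list and scores affects at most $2k$ firms. By bounded differences, with high probability at most $\ell$ firms are irregular.

A *link from $g$ to $g'$* is a worker whose list begins $g,g'$ and whose scores there are low and top. A *detour from $g$ to $g'$ via $f$* is a worker whose list begins $g,f,g'$ and whose scores there are low, high and top. We call $f$ her *middle firm*. For large $q$, the following holds with high probability:

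> (P) For all sets $X,Y,Q$ of at least $\ell$ firms each, there is a link from $X$ to $Y$, and there are more than $\kappa_0m$ detours from $X$ to $Y$ via $Q$.

Indeed, for fixed sets both counts are binomial with mean at least $2\kappa_0m$. Each requirement fails with probability at most $e^{-\kappa_0m/4}$, and there are at most $8^n$ triples of sets. From now on, assume (P) and the bound on irregular firms.

**Step 2: a path of links.** Choose a set $V$ of $v$ regular firms. Run depth-first search along links on the other regular firms. We use the argument of Ben-Eliezer, Krivelevich and Sudakov (2012). At some moment the sets of finished and unvisited firms have equal size. No link goes from the first set to the second, so by (P) both have fewer than $\ell$ firms. The stack at that moment is a path $\Pi$ with at least $n-v-3\ell$ firms. Let $Q_0$ consist of the firms of $\Pi$ other than the first $\ell$.

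**Step 3: paths of detours.** Let $s=\lfloor\kappa_0m/n\rfloor$. We construct paths $\Pi_1,\dots,\Pi_s$ in $V$ that use disjoint sets of detours. Maintain a pool $Q\subseteq Q_0$, initially equal to $Q_0$. Before constructing a path, reset the pool to $Q_0$ if $|Q|<v+\ell$.

Run depth-first search on $V$. Allow a detour only if she is not on an earlier path and her middle firm is in $Q$ and has not yet been used in this search. At all times at least $\ell$ middle firms remain available, and earlier paths contain fewer than $\kappa_0m$ detours. The set of allowed detours only shrinks during the search. So the argument of Step 2 applies and gives a path, which we shorten to exactly $v-2\ell$ firms. Its middle firms are distinct. Remove them from $Q$.

For large $q$, the number $s$ is large enough that a reset occurs. The paths built before the first reset have distinct middle firms, at least $n-2v-5\ell$ in total.

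**Step 4: joining the paths.** For each $i<s$, choose an unused detour via $Q_0$ from the last $\ell$ firms of $\Pi_i$ to the first $\ell$ firms of $\Pi_{i+1}$. This is possible by (P), since at most $sv\le\kappa_0m$ detours are ever used. Choose also a link from the last $\ell$ firms of $\Pi_s$ to the first $\ell$ firms of $\Pi$. Discard the bypassed ends.

We obtain one sequence $g_0,h_1,\dots,h_L,g_L$ of regular firms and distinct workers. Every firm of $Q_0$ appears at a cut and is entered by a link, and $L$ is a cut. Each $\Pi_i$ has lost at most $2\ell$ detours, a fraction below $\varepsilon/20$ for large $n$. So the sequence has at least

$$(1-\varepsilon/20)(n-2v-5\ell)\ge(1-\varepsilon)n$$

distinct middle firms. It has at least $s(v-4\ell-1)\ge\kappa m$ detours, where $\kappa=\kappa_0\varepsilon/10$.

**Step 5: the matching.** Delete the middle firm from the list of each detour in the sequence. Let $\mu$ be any stable matching of this modified market.

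No first choice was deleted. Hence each regular firm is full at $\mu$ and employs no worker with a low score. At least half of its employees have scores at most $1-2\alpha$. So no worker who still lists it, and has a high or top score there, can desire it. It follows that $\mu(h_i)=g_i$ for every $i$, and the sequence is a trail at $\mu$.

In the true market, the blocking pairs of $\mu$ are exactly the deleted pairs. In such a pair $(f,h_i)$, the worker has a high score at $f$. She is ranked above at least half of its employees, but below the link that enters $f$. She also precedes $f$ on the trail and prefers $g_{i-1}$ to $f$. Lemma 2(b) shows that $\mu$ is sustainable. ∎

### 3.4 The stable correspondence

The unstable equilibria above rely on the refilling of a position when its holder leaves for another firm. This suggests letting firms hire without triggering such refilling.

**Definition 3.** In **DA with direct offers**, each worker reports a preference. Each firm $f$ submits a report satisfying LAD and a set $O_f\subseteq W$ of direct offers. The board computes the worker-optimal stable matching $\nu$ for the reports, ignoring the offers. It then gives each worker $w$ her reported favorite among $\nu(w)$ and the firms $f$ with $w\in O_f$.

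Without offers, this is the worker-optimal rule. If all firms report that they choose nobody, it is the offer game of Alcalde and Romero-Medina (2000), with the workers' responses carried out by the board.

**Theorem 3.** *Suppose firms have strict preferences over sets of workers, with substitutable choice functions. In DA with direct offers, truth-telling is dominant for every worker. When workers are truthful, the equilibrium outcomes of the firms' game are exactly the stable matchings.*

*Proof.* A worker cannot affect her direct offers. By (F3), truth-telling gives her the best attainable $\nu(w)$, and it also selects her best option at the end. So it is dominant.

For a matching $\mu$, let $D_f=\{w:fR_w\mu(w)\}$.

**Equilibrium outcomes are stable.** Let $\mu$ be an equilibrium outcome, and let $T\subseteq D_f$. Suppose $f$ reports that it chooses nobody and sets $O_f=T$. By (F1), no worker's DA assignment improves. The other offers do not change. Thus every option of $w$ other than $f$ is weakly worse than $\mu(w)$, and $f$ obtains exactly $T$. In equilibrium, therefore, $\mu(f)=C_f(D_f)$ for every $f$. Since also $\mu(w)R_w\emptyset$ for all $w$, consistency shows that $\mu$ is stable.

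**Stable matchings are equilibrium outcomes.** Let $\mu$ be stable. Substitutability gives $C_f(D_f)\subseteq\mu(f)$, and consistency then gives $C_f(D_f)=\mu(f)$. Let every firm report that it chooses nobody and set $O_f=\mu(f)$. The outcome is $\mu$. After a deviation by $f$, every worker outside $\mu(f)$ still has the option $\mu(w)$. So $f$ obtains a subset of $D_f$ and does not gain. ∎

## 4 Concluding remarks

In large random markets with short lists, few firms can gain by deviating from truthful reports. We have shown that this does not make equilibrium outcomes approximately stable. With uniformly random preferences and at least two positions per firm, every stable rule has equilibria with a linear number of blocking pairs once the average rank exceeds $1+1/q$. Replacing one stable rule by another cannot remove these equilibria, but adding direct offers does.

The results have limits. Below the threshold, Theorem 1(ii) does not exclude equilibria with more than $\delta n$ blocking pairs. We bound all equilibria only in the setting of Theorem 2(i). Both upper bounds assume responsive reports, and the critical case $\bar r=1+1/q$ is not treated. The constants $\delta$ and $\kappa$ have not been optimized.

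As is usual in implementation theory, our results concern which equilibria exist under complete information. Whether the unstable ones survive equilibrium refinements, or uncertainty about workers' lists, remains open.
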